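\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Block Coordinate Descent Learns XOR While Its\\ Tikhonov Regularized Network Converges to Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Brand train ReLU networks by block coordinate descent (BCD) on a lifted, Tikhonov regularized objective. We show that when the classes have mean zero, any weight decay makes every stationary point of this objective compute the zero function, at any depth and width. We then ask in which \emph{direction} the weights vanish. Under a nondegeneracy condition on the limit, BCD is a power iteration, and the first layer aligns with the extreme generalized eigenvectors of the two class covariances. For an explicit objective of width four and any depth, this happens from almost every initial point. Once its first layer is normalized, that network learns Gaussian XOR under an unknown linear change of coordinates. The sharp threshold is $1+\pi^2/4$ samples per dimension, and the limiting test error has a closed form. For Gaussian classes, no learner that is invariant under linear changes of coordinates has a smaller limiting error.
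\end{abstract}

\section{Introduction}

Lifted training treats the activations of a deep neural network (DNN) as optimization variables. Zhang and Brand \cite{zb} replace each ReLU by a nonnegativity constraint and a quadratic penalty, and minimize the resulting multi-convex objective by block coordinate descent (BCD). They report good features. Later authors argue that the same objective yields essentially linear networks \cite{ze,unified}, and other objectives have been proposed in its place \cite{ze,fenchel}.

Both sides of this discussion concern the point to which training converges. However, the networks of \cite{zb} have no biases, and their classifier is discarded and fitted again after training. The feature that a first-layer unit supplies therefore depends only on the direction of its weight vector. This suggests a different question: \emph{if the limit of BCD carries no information, can the direction of approach still do so?} We show that it can, and that in a natural model it carries as much as any coordinate-free learner can extract.

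{\bf Contributions:} For two classes with mean zero,
\begin{enumerate}
\item We prove that with weight decay all stationary points have a zero first layer (Thm.~\ref{thm:blind}).
\item We find the direction of the collapse at any depth, under a nondegeneracy condition on the limit (Thm.~\ref{thm:dir}). We verify the condition for an explicit objective of width four, which gives a global result for almost every initial point (Thm.~\ref{thm:four}).
\item We compute the sharp sample threshold and the limiting test error of that network on XOR-type problems (Thm.~\ref{thm:err}). For Gaussian classes we prove that this error is optimal among all invariant learners, whatever their running time (Thm.~\ref{thm:opt}).
\end{enumerate}

The collapse and the learning have the same origin. The objective is convex in the activations and the first layer \emph{jointly}, so at a stationary point the activations encode the label and ignore the input. Near such a point a unit is switched on by the label instead of by its own pre-activation. Regressing its output on the input then multiplies its weight vector by the covariance matrix of one class.

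\subsection{Related Work}

{\bf (1) Limits vs.\ Directions:} The objective of \cite{zb} also appears in \cite{askari}. Zach and Estellers \cite{ze} give a single-sample argument and experiments for its tendency toward linear behavior, and Wang et al.\ \cite{unified} conclude that it effectively learns an affine network. Thm.~\ref{thm:blind} makes this criticism rigorous for centered classes, while Thm.~\ref{thm:four} shows that it does not extend to the iterates. Convergence of BCD methods to stationary points through the \L ojasiewicz inequality is well established \cite{xuyin,zeng}, and Lemma~\ref{lem:conv} only adapts that argument. Our treatment of directions combines a Perron-type dichotomy \cite{pituk} with the stable manifold argument of Lee et al.\ \cite{lee}, which we apply to a rescaled system.

{\bf (2) SGD vs.\ BCD:} Ben Arous et al.\ \cite{bgj} show that on a well separated XOR mixture, SGD with four hidden units and Gaussian initialization fails with probability $29/32$. (Their output signs are random, whereas our regularizer fixes them.) Glasgow \cite{glasgow} proves that SGD on a wider network learns Boolean XOR from $d\,\mathrm{polylog}(d)$ samples, and \cite{braun} studies Gaussian XOR. The closest work on sharp thresholds is by Montanari and Wang \cite{mw}. They locate a transition in the Hessian of a two-layer network after boundedly many gradient steps, and leave open its connection with the later trajectory. Our threshold is for a different algorithm, and it is proved for the trained network itself.

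{\bf (3) Spectral Methods vs.\ BCD:} Generalized eigenvectors of class covariances are classical features \cite{fk}, and \cite{km} combines them with rectifiers. Their eigenvalue transition is that of a spiked Fisher matrix \cite{ns,wy}, so the value of our threshold is known in that context. Johnstone and Onatski \cite{jo} study the corresponding invariant \emph{tests}. We compute the \emph{prediction} error by the resolvent method of \cite{bn}, and prove a matching lower bound. For a known input covariance, optimal spectral methods are studied in \cite{kzm}, and the message passing threshold for Gaussian XOR is $\pi^2/4$ \cite{troiani}. BCD does not know the covariance and needs exactly one more sample per dimension. A similar shift occurs in phase retrieval with orthogonal designs \cite{maillard}.

\section{Tikhonov Regularization with Centered Classes}

\subsection{Problem Setup}

{\bf Key Notations:} The training data are $x_i\in\R^d$ with labels $y_i=\pm1$. The network has $N$ hidden layers and no biases. Only layer 1 reads the input, and arbitrary skip connections between hidden layers are allowed. The vector $u_i$ stacks all hidden activations for $x_i$, and $U=(u_i)_i$. The matrix $A$ holds the input weights; its rows outside layer 1 are zero. The strictly block lower triangular matrix $B$ holds the weights between hidden layers. The output weights $v$ are supported on layer $N$. We write $\phi=(v,B)$ and $L=I-B$. Matrix norms are Frobenius norms unless marked ``op''.

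{\bf Objective:} We minimize, subject to $U\ge0$,
\begin{equation}\label{eq:f}
f(U,A,\phi)=\sum_i\Big\{\frac12(y_i-v^Tu_i)^2+\frac\gamma2\|Lu_i-Ax_i\|^2\Big\}+\frac\lambda2\|A\|^2+\frac\kappa2\|\phi-\bar\phi\|^2 ,
\end{equation}
where $\gamma,\kappa>0$ and $\lambda\ge0$. This is the objective of \cite{zb} with squared loss, with the weight regularization written as a penalty instead of a constraint. The \emph{anchor} $\bar\phi$ is arbitrary, and $\bar\phi=0$ gives ordinary weight decay. A point is \emph{stationary} if it satisfies the KKT conditions.

\begin{defi}[Assumptions on the Data]\label{def:data}
Let $C_y=\sum_{i:y_i=y}x_ix_i^T$. We assume that $C_++C_-=I$ and that, for $y=\pm1$, we have $\sum_{i:y_i=y}x_i=0$, $C_y\succ0$, and the largest eigenvalue of $C_y$ is simple. We denote a corresponding unit eigenvector by $e_y$.
\end{defi}

These assumptions are in force through Sec.~\ref{sec:conv}. The first says that the inputs are whitened. The class means vanish, for instance, if every sample $(x,y)$ is accompanied by its mirror image $(-x,y)$.

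\subsection{Stationary Points}

Let $H=\gamma L^TL+vv^T\succ0$. When $A=0$, the optimal activations for class $y$ are
\[
u^y(\phi)=\arg\min_{u\ge0}f_y(u,\phi),\qquad f_y(u,\phi)=\tfrac12(y-v^Tu)^2+\tfrac\gamma2\|Lu\|^2=\tfrac12u^THu-yv^Tu+\tfrac12 .
\]

\begin{thm}\label{thm:blind}
If $(U,A,\phi)$ is stationary, then so is $\big((u^{y_i}(\phi))_i,0,\phi\big)$. The two points coincide if $\lambda>0$. They also coincide if every first-layer unit vanishes in $u^+(\phi)$ or in $u^-(\phi)$.
\end{thm}

\begin{proof}
For fixed $\phi$ the objective is convex in $(U,A)$, so this pair is a minimizer. Put $r_i=Lu_i-Ax_i$, let $\bar u^y$ be the mean of $u_i$ over class $y$, and let $\bar U=(\bar u^{y_i})_i$. The class mean of $r_i$ is $L\bar u^y$, and therefore
\[
f(U,A,\phi)-f(\bar U,0,\phi)=\frac12\sum_i\big(v^T(u_i-\bar u^{y_i})\big)^2+\frac\gamma2\sum_i\|r_i-L\bar u^{y_i}\|^2+\frac\lambda2\|A\|^2 .
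\]
All three terms must vanish. Hence $(\bar U,0)$ is also a minimizer, $\bar u^y=u^y(\phi)$, and $u_i=\bar u^{y_i}+L^{-1}Ax_i$. The gradient in $\phi$ depends on $(U,A)$ only through $\sum_i(y_i-v^Tu_i)u_i$ and $\sum_ir_iu_i^T$. Since $v^Tu_i$ and $r_i$ are constant on each class, these sums agree at the two points. This proves the first claim.

If $\lambda>0$, the third term gives $A=0$. If a first-layer unit with weight vector $a$ vanishes in $u^y$, its activations on class $y$ are $a^Tx_i\ge0$. They sum to zero, so $a^TC_ya=0$ and $a=0$.
\end{proof}

A feed-forward network with $A=0$ maps every input to zero features, so no refitted classifier can use it.

\section{Block Coordinate Descent Algorithm}

\subsection{Training}

We run Alg.~1 of \cite{zb} with a constant step $\theta\in(0,1)$. Put $\rho=(1-\theta)^2$ and start from any point with $U\ge0$. One sweep visits the blocks $U$, $v$ and $(A,B)$ in this order. With the other blocks fixed, it updates the current block $z_b$ by
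\begin{equation}\label{eq:bcd}
z_b^*=\arg\min_{z\text{ feasible}}\ f(z)+\frac\rho2\|z-z_b\|^2,\qquad z_b\leftarrow z_b+\theta(z_b^*-z_b).
\end{equation}
The steps $\theta_t$ in \cite{zb} are summable. Contrary to Thm.~1 there, such steps need not lead to a stationary point. Indeed $U^{(t)}\ge\prod_{k\le t}(1-\theta_k)\,U^{(0)}$ entrywise. If all $\theta_k<1$ and $U^{(0)}>0$, the limit thus has no zero activation, whereas the only stationary point in Thm.~\ref{thm:four} has some.

\subsection{Testing}

The \emph{normalized network} at time $t$ is the feed-forward ReLU network with weights $(A^{(t)},B^{(t)},v^{(t)})$ after each first-layer row of $A^{(t)}$ has been scaled to unit length. It predicts the sign of its output. This scaling is our only post-processing, and it is never fed back into training.

\subsection{A Solvable Example}

The mechanism is easiest to see for $N=1$, $\lambda=0$, $\theta=1$ and a frozen $v$ without zero entries. Let $v_y$ and $A_y$ consist of the rows $j$ with $\sign v_j=y$. For small $A$, exactly these units are active on class $y$, with values $(\gamma I+v_yv_y^T)^{-1}(yv_y+\gamma A_yx_i)$. The regression step $A\leftarrow\sum_iu_ix_i^T$ gives
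\[
A_y^{(t)}=\Big(I-\frac{v_yv_y^T}{\gamma+\|v_y\|^2}\Big)^tA_y^{(0)}\,C_y^t .
\]
The right factor drives $A_y$ to zero along $e_y$. The left factor removes the component along $v_y$, whose entries have one sign. Two units of the same output sign therefore generically approach the \emph{opposite} directions $\pm e_y$, and together they compute $|e_y^Tx|$.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Preliminaries}

\begin{lemma}[\L ojasiewicz Inequality \cite{bdl}]\label{lem:loj}
Let $F$ be semialgebraic, with closed domain, and continuous on its domain. Near each critical point $z_*$ we have $|F(z)-F(z_*)|^\beta\le C\dist(0,\partial F(z))$ for some $C$ and $\beta\in[\frac12,1)$.
\end{lemma}

\begin{lemma}[Center-Stable Manifold {\cite[Thm.~III.7]{shub}}]\label{lem:csm}
Let a smooth map have a fixed point at which its derivative is invertible and has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that the points whose forward orbits stay in it form a Lebesgue null set.
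\end{lemma}

\begin{defi}[Selective Weights]\label{def:sel}
Let $S_y$ be the support of $u^y(\phi)$, let $P_y$ be the set of first-layer units in $S_y$, and let $H_y$ be the principal submatrix of $H$ on $S_y$. We call $\phi$ \emph{selective} if, for $y=\pm1$,
\begin{enumerate}
\item $(Hu^y-yv)_j>0$ for all $j\notin S_y$;
\item $P_+$ and $P_-$ are nonempty and partition the first layer;
\item some eigenvector for the least eigenvalue of $H_y$ is nonzero on $P_y$.
\end{enumerate}
\end{defi}

For $N=1$ we have $u^y=\max\{0,\delta_yv\}/\gamma$, where $\delta_y=y-v^Tu^y$ has the sign of $y$. In that case selectivity just means that $v$ has no zero entry and has entries of both signs.

\subsection{Theoretical Results}

\begin{lemma}\label{lem:conv}
From every initial point, the iterates $z^t$ of Eq.~\ref{eq:bcd} converge to a stationary point.
\end{lemma}

\begin{proof}
Let $\Delta_t=\|z^{t+1}-z^t\|$. In each block, optimality gives $f(z_b)-f(z_b^*)\ge\rho\|z_b^*-z_b\|^2$. By block convexity,
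\[
D_t:=f(z^t)-f(z^{t+1})\ge(\rho/\theta)\Delta_t^2 .
\]
So $f(z^t)$ decreases to some $f_\infty$, $\Delta_t\to0$, and $\phi$ and the residuals $r_i$ stay bounded. Since $U\ge0$, the vectors $Ax_i$ are bounded below entrywise. They sum to zero, so they are bounded. Hence so are $A=\sum_iAx_ix_i^T$ and $u_i=L^{-1}(r_i+Ax_i)$.

Let $F$ be $f$ plus the indicator of $U\ge0$, and let $\hat z^t$ be $z^t$ with $U$ replaced by $U^*$. Then $\|\hat z^t-z^t\|\le\Delta_t/\theta$. The three optimality conditions and the local Lipschitz continuity of $\nabla f$ give $\dist(0,\partial F(\hat z^t))\le C\Delta_t$. Thus all limit points are stationary, with value $f_\infty$. By compactness, Lemma~\ref{lem:loj} holds with a single pair $(C,\beta)$ near the set of limit points.

Put $E_t=f(z^t)-f_\infty$, and assume $E_t>0$, since otherwise the iteration has stopped. With constants $C$ that change from place to place, convexity in $U$ gives for large $t$
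\[
E_{t+1}\le(1-\theta)E_t+\theta\big(f(\hat z^t)-f_\infty\big)\le(1-\theta)E_t+CD_t^{1/(2\beta)} .
\]
Hence $\theta E_t\le D_t+CD_t^{1/(2\beta)}$, so $E_t^\beta\le C\sqrt{D_t}$. It follows that $\Delta_t\le CD_t/E_t^\beta\le C(E_t^{1-\beta}-E_{t+1}^{1-\beta})$, which is summable.
\end{proof}

The next lemma says that a generic orbit approaches its limit along the slowest mode, even when the coefficients of the linear recursion depend on the orbit.

\begin{lemma}\label{lem:gen}
Let $\Phi$ be a continuous self-map of a Euclidean space under which preimages of null sets are null. Suppose that on an open set $\Omega$ it is a smooth local diffeomorphism which, in linear coordinates $(\psi,\eta)$, has the form $\Phi(\psi,\eta)=(\Phi_0(\psi,\eta),M(\psi)\eta)$ with $M$ smooth. Then almost every orbit has the following property. If it converges to $(\psi_*,0)\in\Omega$, and $M(\psi_*)$ has a semisimple eigenvalue $\zeta>0$ exceeding the moduli of all the others, then $\|\eta_t\|^{1/t}\to\zeta$ and every limit point of $\eta_t/\|\eta_t\|$ is an eigenvector for $\zeta$.
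\end{lemma}

\begin{proof}
Split $\eta=\eta'+\eta''$ along the eigenspace of $\zeta$ and its invariant complement. Norm the complement so that $M(\psi_*)$ has operator norm at most $\zeta'<\zeta$ on it. For some $\epsilon_t\to0$,
\[
\|\eta'_{t+1}\|\ge\zeta\|\eta'_t\|-\epsilon_t(\|\eta_t'\|+\|\eta_t''\|),\qquad
\|\eta''_{t+1}\|\le\zeta'\|\eta''_t\|+\epsilon_t(\|\eta_t'\|+\|\eta_t''\|).
\]
Suppose that $\|\eta''_t\|<\|\eta'_t\|$ for infinitely many $t$. Whenever the ratio $x_t=\|\eta''_t\|/\|\eta'_t\|$ is at most one and $t$ is large, $x_{t+1}\le(\zeta'x_t+2\epsilon_t)/(\zeta-2\epsilon_t)$. So $x_t\to0$, and the conclusion follows.

Otherwise call the orbit \emph{exceptional}. It satisfies $\limsup\|\eta_t\|^{1/t}\le\zeta'$. Hence $\eta_t/r^t\to0$ for some rational $r\in(0,1]$ with $r<\zeta$; if $\zeta>1$ we take $r=1$. It suffices to show that for each $r$ these orbits start in a null set. Define
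\[
\Psi(\psi,\eta,s)=\big(\Phi_0(\psi,s\eta),\ r^{-1}M(\psi)\eta,\ rs\big)\qquad\text{for }(\psi,s\eta)\in\Omega .
\]
For \emph{every} $s\in[1,2]$, the sequence $Z_t=(\psi_t,\eta_t/(sr^t),sr^t)$ is eventually an orbit of $\Psi$, and it converges to a fixed point $(\psi_*,0,s_*)$. There $D\Psi$ is block triangular with diagonal blocks $\partial_\psi\Phi_0$, $M(\psi_*)/r$ and $r$. It is invertible because $D\Phi(\psi_*,0)$ is, and it has the eigenvalue $\zeta/r>1$.

Cover all such fixed points by countably many neighborhoods from Lemma~\ref{lem:csm}, and let $\mathcal N$ be the union of the corresponding null sets. Then $Z_t\in\mathcal N$ for some $t$. The map $(\psi_0,\eta_0,s)\mapsto Z_t$ is $\Phi^t\times\mathrm{id}$ followed by a diffeomorphism of $\{s>0\}$, so it pulls $\mathcal N$ back to a null set. Hence the product of the set of exceptional initial points with $[1,2]$ is null, and so is that set.
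\end{proof}

\begin{thm}\label{thm:dir}
For almost every initial point the following holds. Suppose that the limit of $\phi^{(t)}$ is selective, and let $A_y$ consist of the rows of $A$ in $P_y$. Then $A^{(t)}\to0$ and, for $y=\pm1$,
\begin{enumerate}
\item $\|A_y^{(t)}(I-e_ye_y^T)\|\,/\,\|A_y^{(t)}e_y\|$ tends to zero R-linearly;
\item if the least eigenspace of $H_y$ contains nonzero vectors supported in $P_y$, then every limit point of $A_y^{(t)}e_y/\|A_y^{(t)}e_y\|$ is such a vector.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the sweep map.} Eq.~\ref{eq:bcd} defines a continuous map $\Phi$ on the whole space of variables. With the other blocks fixed, each update is $(1-\theta)\,\mathrm{id}+\theta\,\mathrm{prox}$. Proximal maps are monotone, so the update multiplies distances by at least $1-\theta$. By Fubini's theorem, preimages of null sets under $\Phi$ are null.

There are finitely many pairs $(S_+,S_-)$, so we may fix one. Let $\Omega$ be the open set of states at which each $u_i^*$ has support $S_{y_i}$ and positive multipliers off that support. On $\Omega$ all three updates are linear solves, so $\Phi$ is smooth, and by the distance bound it is a local diffeomorphism. By Lemma~\ref{lem:conv}, Thm.~\ref{thm:blind} and Def.~\ref{def:sel}(2), the limit has $A=0$ and $u_i=u^{y_i}$. By Def.~\ref{def:sel}(1) it lies in $\Omega$.

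\emph{Step 2: an exact linear recursion.} Fix $y$, and write $S=S_y$, $P=P_y$ and $G=(H_y+\rho I)^{-1}$, evaluated at the current $\phi$. Let $E:\R^P\to\R^S$ be the inclusion. Since $B^TA=0$, on $\Omega$ we have
\[
u^*_{i,S}=G(yv_S+\gamma EA_yx_i+\rho u_{i,S})\ \text{ if }y_i=y,\qquad u^*_{i,P}=0\ \text{ if }y_i=-y .
\]
With the updated activations, $(\gamma+\lambda+\rho)A_y^*=\gamma\sum_iu_{i,P}x_i^T+\rho A_y$. For a unit eigenvector $e$ of $C_y$ with eigenvalue $\mu>0$, put
\[
c=\sum_{y_i=y}(e^Tx_i)u_{i,S},\qquad a=A_ye,\qquad c'=\sum_{y_i=-y}(e^Tx_i)u_{i,P}.
\]
The vector $\eta=(c,a,c')$ is a surjective linear function of $(U,A)$, because $C_\pm\succ0$. It vanishes at the limit, because the class means do. For the same reason the term $yv_S$ drops out, and one sweep gives
\begin{equation}\label{eq:rec}
c_{\rm new}=Tc+\theta\gamma\mu\,GEa,\qquad c'_{\rm new}=(1-\theta)c',\qquad a_{\rm new}=\beta_0a+\beta_1(E^Tc_{\rm new}+c'_{\rm new}),
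\end{equation}
where
\[
T=(1-\theta)I+\theta\rho G,\qquad\beta_0=1-\theta+\frac{\theta\rho}{\gamma+\lambda+\rho},\qquad\beta_1=\frac{\theta\gamma}{\gamma+\lambda+\rho}.
\]
This has the form $\eta_{\rm new}=M_\mu(\phi)\eta$ required by Lemma~\ref{lem:gen}.

\emph{Step 3: the spectrum at the limit.} The matrix $M_\mu$ is block triangular, and its $c'$-block is $(1-\theta)I$. The matrices $T$ and $G$ commute. Substitute $\tilde c=(\beta_1TG^{-1}/(\theta\gamma\mu))^{1/2}c$ and put $k_\mu=\sqrt{\beta_1\theta\gamma\mu}$. The $(c,a)$-block becomes
\[
\begin{pmatrix}T&k_\mu(TG)^{1/2}E\\ k_\mu E^T(TG)^{1/2}&\beta_0I+k_\mu^2E^TGE\end{pmatrix},
\]
which is the symmetric matrix of the positive definite form
\begin{equation}\label{eq:form}
\|T^{1/2}\tilde c+k_\mu G^{1/2}Ea\|^2+\beta_0\|a\|^2 .
\end{equation}
Its largest eigenvalue satisfies $\zeta(\mu)\ge\beta_0>1-\theta$. So $\zeta(\mu)$ is a semisimple eigenvalue of $M_\mu$ that dominates all the others, and its eigenvectors have $c'=0$.

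By Def.~\ref{def:sel}(3), some top eigenvector $\tilde c$ of $T$ has $E^T\tilde c\ne0$. Then $(\tilde c,0)$ has Rayleigh quotient $\|T\|_{\rm op}$ and is not an eigenvector. Hence $\zeta(\mu)>\|T\|_{\rm op}$, and every unit maximizer of Eq.~\ref{eq:form} has $a\neq0$. At a maximizer the cross term is nonnegative, since $a$ could be replaced by $-a$. The value there thus increases strictly with $k_\mu$, so $\zeta$ is strictly increasing in $\mu$.

\emph{Step 4: conclusion.} Let $\mu_1$ be the eigenvalue of $e_y$. Lemma~\ref{lem:gen} and the fact that $a\ne0$ on the top eigenspace give $\|A_y^{(t)}e_y\|^{1/t}\to\zeta(\mu_1)$ for almost every initial point. For each eigenvector $e\perp e_y$, Eq.~\ref{eq:rec} gives $\limsup\|A_y^{(t)}e\|^{1/t}\le\zeta(\mu)<\zeta(\mu_1)$. This proves claim 1.

Finally, Eq.~\ref{eq:form} is at most $(\|T\|_{\rm op}^{1/2}\|\tilde c\|+k_\mu\|G\|_{\rm op}^{1/2}\|a\|)^2+\beta_0\|a\|^2$. Under the hypothesis of claim 2, this bound is attained for any prescribed $\|\tilde c\|$ and $\|a\|$. Every maximizer therefore attains it, which forces $Ea$ into the top eigenspace of $G$. That is the least eigenspace of $H_y$.
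\end{proof}

We now remove the hypothesis on the limit for a specific objective.

\begin{thm}\label{thm:four}
Consider a chain of $N\ge1$ hidden layers with four units each, with weights $W_n$ from layer $n-1$ to layer $n$. Let $b=(1,1,-1,-1)^T$, and take the anchors $\bar W_n=bb^T$ for $2\le n\le N$ and $\bar v=2\sqrt\gamma\,b$. Suppose that each class has $m$ points. There is a constant $\kappa_0=\kappa_0(N,\gamma)$ such that, for all $\kappa\ge\kappa_0m$, $\lambda\ge0$ and $\theta\in(0,1)$,
\begin{enumerate}
\item $f$ has exactly one stationary point, and it has $A=0$;
\item for almost every initial point and every $x\in\R^d$, the output of the normalized network converges to a number with the same sign as $|e_+^Tx|-|e_-^Tx|$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: uniqueness of $\phi$.} By Thm.~\ref{thm:blind}, every stationary point satisfies
\begin{equation}\label{eq:fix}
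\phi=\bar\phi-\frac m\kappa\sum_y\nabla_\phi f_y(u^y(\phi),\phi).
\end{equation}
Let $u=u^y(\phi)$ and $r=Lu$, with subscripts now denoting layers. Comparison with $u=0$ gives $\gamma\|r\|^2\le1$. Complementary slackness in layer $n-1$ gives $r_n^TW_nu_{n-1}=r_{n-1}^Tu_{n-1}$, which by induction equals $\sum_{k<n}\|r_k\|^2$. Hence $-\langle W_n,\nabla_{W_n}f_y\rangle\le1$, and in the same way $-\langle v,\nabla_vf_y\rangle=\gamma\|r\|^2\le1$. For $\kappa_0\ge2$, Eq.~\ref{eq:fix} gives $\langle W_n,W_n-\bar W_n\rangle\le1$. So $\|W_n\|\le\|\bar W_n\|+1$, and likewise for $v$.

On this compact set $H$ is uniformly positive definite, so $u^y(\phi)$ is Lipschitz. For large $\kappa_0$ the right side of Eq.~\ref{eq:fix} is therefore a contraction of the set. The solution is unique and lies within $O(1/\kappa_0)$ of $\bar\phi$.

Eq.~\ref{eq:fix} is invariant under exchanging units 1 and 2, or units 3 and 4, in any one layer. It is also invariant under exchanging the two pairs in all layers while negating $v$ and $y$. By uniqueness, $v$ is a positive multiple of $b$ and
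\[
W_n=\begin{pmatrix}p_n&-p_n'\\-p_n'&p_n\end{pmatrix}\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad p_n,\,p_n'=1+O(1/\kappa_0).
\]

\emph{Step 2: selectivity.} By symmetry we treat $y=+1$. Let $S$ consist of units 1 and 2 of all layers. The vector $(1,-1,0,0)$, placed in any one layer, is annihilated by $B$, $B^T$ and $v^T$, so it is an eigenvector of $H$ with eigenvalue $\gamma$. The orthogonal complement of these vectors in $\R^S$ has a basis with one vector $(1,1,0,0)/\sqrt2$ per layer.

At $\phi=\bar\phi$, the form $H$ in that basis is tridiagonal, with $9\gamma$ on the diagonal and $-2\gamma$ next to it. This matrix has eigenvalues at least $5\gamma$ and an entrywise positive inverse. So the minimizer $u$ of $f_+$ over $\R^S$ is positive on $S$. In layer $n$ the gradient of $f_+$ at $u$ has the form $\gamma u_n-c_nb$ with $c_n$ scalar. It vanishes on units 1 and 2, so $c_n>0$, and on units 3 and 4 it equals $c_n$. Thus $u=u^+$, $S_+=S$, and Def.~\ref{def:sel}(1) holds.

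These strict inequalities persist near $\bar\phi$. For large $\kappa_0$ the solution of Eq.~\ref{eq:fix} is therefore selective. The least eigenvalue of $H_y$ is $\gamma$, and its eigenvectors supported in $P_y$ are the multiples of $(1,-1)$. Claim 1 now follows from Thm.~\ref{thm:blind} and Lemma~\ref{lem:conv}.

\emph{Step 3: the output.} By Thm.~\ref{thm:dir}, the two normalized rows in $P_y$ tend to the unordered pair $\{e_y,-e_y\}$. The sum of their ReLU outputs tends to $|e_y^Tx|$.

Adding the $(1,1)$ and $(3,1)$ entries of Eq.~\ref{eq:fix} gives
\[
p_n-p_n'=(\gamma m/\kappa)\,(r^+_{n,1}+r^+_{n,3})\,u^+_{n-1,1}.
\]
At $\bar\phi$ we have $r^+_{n,1}+r^+_{n,3}=u^+_{n,1}>0$, so $p_n>p_n'>0$ for large $\kappa_0$. If the two pairs of layer $n-1$ have output sums $X_\pm\ge0$, those of layer $n$ have sums $2\max\{0,p_nX_\pm-p_n'X_\mp\}$. This map preserves the sign of $X_+-X_-$. The network output is a positive multiple of that difference in layer $N$.
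\end{proof}

\section{Test Error Analysis}

\subsection{Preliminaries}

\begin{defi}[XOR-Type Model]\label{def:model}
The label $y$ is uniform on $\{\pm1\}$, and $x=M(s,g)$ for an unknown invertible $d\times d$ matrix $M$. The noise $g\sim\mathcal N(0,I_{d-2})$ is independent of $(s,y)$. The signal $s\in\R^2$ has fixed conditional laws with $\E[ss^T\mid y]=\diag(1+yq,1-yq)$, where $0<q<1$. We draw $m/2$ independent samples from each class, and let $d\to\infty$ with $m/d\to\alpha>2$.
\end{defi}

To train, we add the mirror image of each sample, whiten, and run BCD as in Thm.~\ref{thm:four}. The same whitening map is applied to test inputs. From now on, limits in $d$ are in probability. We put
\[
c=1/\alpha,\qquad q_0=\sqrt{c/(1-c)},\qquad\nu_0=2\sqrt{c(1-c)},\qquad Y=\diag(y_1,\dots,y_m),\qquad J=\diag(q,-q).
\]
For complex $z\notin[-\nu_0,\nu_0]$, let $\omega=\omega(z)$ be the solution of $z=(1-c)\omega+c/\omega$ with $|\omega|>q_0$. Note that $q>q_0$ exactly when $\alpha>1+q^{-2}$.

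\begin{lemma}[Wachter's Law \cite{wachter,johnstone}]\label{lem:wachter}
Let $Q$ be a uniformly random $m\times(d-2)$ matrix with orthonormal columns. The spectral distribution of $Q^TYQ$ tends to the density $\sqrt{\nu_0^2-x^2}/(2\pi c(1-x^2))$ on $[-\nu_0,\nu_0]$, and its extreme eigenvalues tend to $\pm\nu_0$. In terms of the Stieltjes transform,
\[
\frac1m\tr(z-Q^TYQ)^{-1}\to h(z)=\frac{(1-c)(\omega-z)}{z^2-1}=\frac{c(1-c)\omega}{(1-c)^2\omega^2-c^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:iso}
Let $Z\in\R^{m\times2}$ have rows $s_i^T/\sqrt m$ and be independent of $Q$. Let $F(Q)$ be an $m\times m$ matrix whose operator norm is bounded in probability, with $F(OQ)=OF(Q)O^T$ for all orthogonal $O$ commuting with $Y$. Then $Z^TFZ-\frac1m\tr(F)\,I-\frac1m\tr(YF)\,J\to0$.
\end{lemma}

\begin{proof}
Replace $Q$ by $OQ$ with $O$ uniform in $SO(m/2)\times SO(m/2)$, which preserves its law. The mean of $OFO^T$ over $O$ is $\frac1m\tr(F)I+\frac1m\tr(YF)Y$. The entries of $Z^TOFO^TZ$ are $O(1)$-Lipschitz in $O$, so their variance is $O(1/m)$ by concentration on this group \cite{meckes}. Finally, $Z^TZ\to I$ and $Z^TYZ\to J$ by the law of large numbers.
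\end{proof}

\subsection{Theoretical Results}

\begin{thm}\label{thm:err}
With probability tending to one, the training set satisfies Def.~\ref{def:data} and, for almost every initial point, the test error of the normalized network has a limit as $t\to\infty$. As $d\to\infty$, this limit tends to
\[
\mathcal E=\begin{cases}\frac12,&\alpha\le1+q^{-2},\\[2pt]
\Pr\big[\,y\,(|s_1+\sigma g_1|-|s_2+\sigma g_2|)<0\,\big],&\alpha>1+q^{-2},\end{cases}
\qquad\text{where }\sigma^2=\frac{1-q^2}{(\alpha-1)q^2-1}.
\]
\end{thm}

\begin{proof}
\emph{Step 1: reduction.} Let $X$ have rows $x_i^T/\sqrt m$ for the $m$ raw samples. Let $X^TYXw_k=\nu_kX^TXw_k$ with $\nu_1\ge\dots\ge\nu_d$ and with the vectors $Xw_k$ orthonormal. The eigenvalues of $C_\pm$ are $(1\pm\nu_k)/2$, and the classifier of Thm.~\ref{thm:four} is $\sign(|w_1^Tx|-|w_d^Tx|)$. Its error does not depend on $M$, so we take $M=I$. Then $X=[Z,G]$ with $G$ Gaussian. The matrix $Q=G(G^TG)^{-1/2}$ is uniform and independent of $G^TG$.

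With probability tending to one, $m/2>d$, both class blocks of $Z$ have rank two, and the pencil $(Z^TYZ,Z^TZ)$ has distinct eigenvalues. Then $C_\pm\succ0$ almost surely. The $\nu_k$ are also almost surely distinct, because the discriminant is a nonzero polynomial in $G$. To see that it is nonzero, choose in each class block the columns of $G$ orthogonal to each other and to $Z$, with generic lengths.

\emph{Step 2: the resolvent.} Put $D=z-Y$, $R=Q(Q^TDQ)^{-1}Q^T$ and $K=D-DRD$. Write $F\simeq f_0+f_1Y$ if $\frac1m\tr F\to f_0$ and $\frac1m\tr YF\to f_1$. Since $Y^2=I$, such a relation may be multiplied by $D$. Lemma~\ref{lem:wachter} and $\tr RD=d-2$ give
\begin{equation}\label{eq:equiv}
R\simeq h+(zh-c)Y,\qquad RD\simeq c\,(1-Y/\omega),\qquad K\simeq\chi\,(\omega-Y),
\end{equation}
where $\chi=(1-c)^2-c^2/\omega^2$ satisfies $\operatorname{Re}\chi\ge(1-c)(1-2c)>0$. By Lemma~\ref{lem:iso}, $Z^TKZ\to\chi(\omega-J)$. These functions are analytic and locally bounded, so the convergence is locally uniform in $z$, together with derivatives.

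Split $w_k=(p_k,n_k)$ with $p_k\in\R^2$, and put $t_k=Z^TXw_k$. Block inversion of $X^TDX$ gives
\begin{align*}
\sum_k\frac{p_kp_k^T}{z-\nu_k}&=(Z^TKZ)^{-1},\\
\sum_k\frac{t_kt_k^T}{z-\nu_k}&=Z^TRZ+Z^T(I-RD)Z\,(Z^TKZ)^{-1}Z^T(I-DR)Z .
\end{align*}
By Eq.~\ref{eq:equiv}, the limits of both right sides are bounded near $[-\nu_0,\nu_0]$, except when $q=q_0$. In that case they grow at most like $|z\mp\nu_0|^{-1/2}$ at the endpoints. So the measure $\sum_k(\|p_k\|^2+\|t_k\|^2)\delta_{\nu_k}$ on $[-1,1]$ converges weakly to a measure with no atom in $[-\nu_0,\nu_0]$. Consequently
\begin{equation}\label{eq:deloc}
\|p_k\|+\|t_k\|\to0\quad\text{uniformly over all }k\text{ with }|\nu_k|\le\nu_0+o(1).
\end{equation}

For real $z>\nu_0$ we have $G^TDG\succ0$ with probability tending to one. The number of $\nu_k>z$ then equals the number of negative eigenvalues of $Z^TKZ$. The same argument applies at the lower edge. If $q\le q_0$, it follows that Eq.~\ref{eq:deloc} covers all $k$. If $q>q_0$, it covers $1<k<d$, while $\nu_1$ and $-\nu_d$ tend to $\nu_*=(1-c)q+c/q$.

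\emph{Step 3: the extreme eigenvectors.} Let $q>q_0$. At $z=\nu_1$ the eigenvalue equation reads $Gn_1=-RDZp_1$ and $Z^TKZp_1=0$. Since $dK/dz=(I-RD)^T(I-RD)$,
\[
1=\|Xw_1\|^2=p_1^TZ^T\frac{dK}{dz}Zp_1 .
\]
Up to signs, therefore, $p_1\to(\sqrt a,0)$ and likewise $p_d\to(0,\sqrt a)$, where
\[
a=\frac1{\chi\,\omega'(\nu_*)}=\frac{(1-c)q^2-c}{(1-c)^2q^2-c^2}\in(0,1).
\]
Eq.~\ref{eq:equiv} at $\omega=q$ gives $\langle Zp_1,Gn_1\rangle\to0$. So $\|Gn_1\|^2\to1-a$, and the same holds for $n_d$. Also $\langle Gn_1,Gn_d\rangle\to0$, since by Lemma~\ref{lem:iso} the matrix $Z^T(DR)(\nu_*)\,(RD)(-\nu_*)Z$ is asymptotically diagonal. If $q\le q_0$, all these limits hold with $a=0$, by Eq.~\ref{eq:deloc}.

\emph{Step 4: a test point.} We have $w_k^Tx=p_k^Ts+(Gn_k)^TQ\,(G^TG)^{-1/2}g$. The vectors $p_k$ and $Gn_k$ are functions of $(Z,Q)$, once signs are chosen by a rule depending only on $(Z,Q)$. The vector $(G^TG)^{-1/2}g$ is spherically symmetric and independent of $(Z,Q,s,y)$. Its squared length is Hotelling's statistic, distributed as $m\chi^2_{d-2}/\chi^2_{m-d+3}$ with independent chi-square variables. We may thus write it as $\tau g'$, where $g'$ is standard normal and $\tau$ is independent of $g'$, with $\tau^2\to1/(1-c)$. Given the sample and up to signs, the joint law of $y$ and $(w_1^Tx,w_d^Tx)$ then tends to that of $y$ and
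\begin{equation}\label{eq:feat}
\sqrt a\,(s_1,s_2)+\sqrt{\tfrac{1-a}{1-c}}\,(g_1,g_2).
\end{equation}
The Gaussian part is nondegenerate, so ties have probability zero and Thm.~\ref{thm:four} gives the limit in $t$. For $a>0$ we have $(1-a)/(a(1-c))=\sigma^2$, which completes the proof.
\end{proof}

\begin{cor}[Gaussian XOR]
Let $x=M\tilde x$ with $\tilde x\sim\mathcal N(0,I_d)$ and $y=\sign(\tilde x_1\tilde x_2)$. Then $\mathcal E=\frac12$ for $2<\alpha\le1+\pi^2/4$, and for larger $\alpha$
\[
\mathcal E=\frac12-\frac2{\pi^2}\arcsin^2\sqrt{\frac{\alpha-1-\pi^2/4}{\alpha-2}}\ .
\]
\end{cor}

\begin{proof}
Take $s=(\tilde x_1+\tilde x_2,\tilde x_1-\tilde x_2)/\sqrt2$, so that $q=\E|\tilde x_1\tilde x_2|=2/\pi$. The limiting prediction is $\hat y=\sign\prod_{j=1,2}(\tilde x_j+\sigma\tilde g_j)$ with independent standard normal $\tilde g_j$. The arcsine formula for the signs of correlated Gaussians gives $\E[y\hat y]=\big(\frac2\pi\arcsin\frac1{\sqrt{1+\sigma^2}}\big)^2$. Finally, $1/(1+\sigma^2)=(\alpha-1-q^{-2})/(\alpha-2)$.
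\end{proof}

A \emph{learner} maps a training sample and a test input to a possibly random label. We call it \emph{invariant} if the law of its output is unchanged when one invertible linear map is applied to all training inputs and to the test input. The limiting BCD classifier is invariant.

\begin{thm}\label{thm:opt}
Suppose that $s$ is centered Gaussian given $y$. For every $\alpha>2$ and every sequence of invariant learners, the expected test error has limit inferior at least $\mathcal E$.
\end{thm}

\begin{proof}
\emph{Step 1: what an invariant learner sees.} We keep the notation of the proof of Thm.~\ref{thm:err}. Let $W=[w_1,\dots,w_d]$, $F=XW$ and $\xi=W^Tx$. Let $\epsilon$ be a diagonal matrix of independent uniform signs. By invariance, the learner may be given $(F\epsilon,\epsilon\xi)$ in place of $(X,x)$.

Because the classes are Gaussian, the law of $X$ is preserved by $X\mapsto OX$ for orthogonal $O$ commuting with $Y$. This map changes neither the $\nu_k$ nor the law of $W\epsilon$ given the sample. The two class blocks of $F\epsilon$ have Gram matrices $(I\pm\diag(\nu))/2$. Averaging over $O$ therefore shows that, given $\nu$, the matrix $F\epsilon$ is independent of $(\epsilon\xi,y)$. So the learner is a randomized function of $(\nu,\epsilon\xi)$.

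We can only lower the best possible error by also revealing $Z$, $Q$, $\tau$, $\epsilon_1$ and $\epsilon_d$. We condition on these and set $\epsilon_1=\epsilon_d=1$.

\emph{Step 2: the likelihood.} From $x=X^TF\xi$ we get $s=Z^TF\xi$ and $\tau g'=Q^TF\xi$. Let $P=[p_1,\dots,p_d]$ and $\Lambda=Z^T(I-QQ^T)Z$. Then $\Lambda\to(1-c)I$ by Lemma~\ref{lem:iso}, and $PP^T=\Lambda^{-1}$. Since $(I-QQ^T)F=(I-QQ^T)ZP$, the density of $\xi$ given $y$ with respect to $\Pi=\mathcal N(0,\tau^2I_d)$ is
\[
2\pi\tau^2\sqrt{\det\Lambda}\;\varphi_y(Z^TF\xi)\,\exp\Big(\frac{(P\xi)^T\Lambda(P\xi)}{2\tau^2}\Big)=:\ell_y(V\xi).
\]
Here $\varphi_y$ is the density of $s$ given $y$, and $V$ is the $4\times d$ matrix with columns $V_k=(t_k,p_k)$. We have $\|V\|=O(1)$, and $\max_{1<k<d}\|V_k\|\to0$ by Eq.~\ref{eq:deloc}.

Given $y$, the vector $V\xi=(s,\Lambda^{-1}(s-\tau Z^TQg'))$ is tight. Multiplying $\ell_y$ by a smooth cutoff thus approximates $\ell_y(V\xi)$ in $L^1(\Pi)$, to any fixed accuracy, by $\tilde\ell(V\xi)$ with $\tilde\ell$ bounded and Lipschitz uniformly in $d$.

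\emph{Step 3: the signs erase the bulk.} Let $\xi\sim\Pi$, and let $\epsilon'$ be an independent copy of $\epsilon$. Given $\xi_1,\xi_d,\epsilon,\epsilon'$, the vectors $V\epsilon\xi$ and $V\epsilon'\xi$ are jointly Gaussian. Each has the law of $V\xi$ given $(\xi_1,\xi_d)$. Their cross-covariance is $\tau^2\sum_{1<k<d}\epsilon_k\epsilon_k'V_kV_k^T$, whose mean squared norm is $\tau^4\sum_{1<k<d}\|V_k\|^4\to0$. So the conditional covariance of $\tilde\ell(V\epsilon\xi)$ and $\tilde\ell(V\epsilon'\xi)$ tends to zero in mean. Equivalently,
\[
\E_\epsilon\,\tilde\ell(V\epsilon\xi)-\E_\Pi\big[\tilde\ell(V\xi)\mid\xi_1,\xi_d\big]\to0\quad\text{in }L^2(\Pi).
\]
Both averages are contractions of $L^1(\Pi)$, so the same holds for $\ell_y$ in $L^1(\Pi)$.

For $\ell_y$, the first term is the density of the observation $\epsilon\xi$. The second is the density of a vector in which $(\xi_1,\xi_d)$ has its true law given $y$ and the other coordinates are independent noise. Up to $o(1)$, the best error is therefore that of the Bayes rule based on $(\xi_1,\xi_d)$. Given $y$, this pair is Gaussian and tends in total variation to Eq.~\ref{eq:feat}. For that law a Bayes rule is $\sign(|\xi_1|-|\xi_d|)$, and its error is $\mathcal E$.
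\end{proof}

\section{Conclusion}

On centered classes the stationary points of the Tikhonov regularized objective ignore the input, yet BCD approaches them along the most discriminative second-order directions. Four units per layer then suffice to learn XOR from linearly many samples, and for Gaussian classes the test error is the best that an invariant learner can reach. A lifted method can thus be an effective learner even when its minimizer is useless.

The results have three limitations. The unconditional Thm.~\ref{thm:four} keeps the upper layers near explicit, data-independent anchors; for other anchors, including plain weight decay, Thm.~\ref{thm:dir} needs a selective limit. We prove a linear asymptotic rate but do not bound the length of the transient, so the limit in $t$ is taken before the limit in $d$. Finally, optimality is proved only for Gaussian classes and invariant learners.

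\end{document}
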